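\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\top}{{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\res}{res}
\allowdisplaybreaks

\title{A Better-than-2 Approximation for Non-negative Matrix Factorization with Two Orthogonal Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal non-negative matrix factorization (ONMF) with two orthogonal factors takes a non-negative $m\times n$ matrix $M$ and an integer $k$. It asks for non-negative matrices $A$ and $W$, with $k$ orthogonal columns and $k$ orthogonal rows respectively, that minimize $\|M-AW\|_F^2$. Charikar and Hu (2021) obtained a constant approximation ratio by a reduction to $k$-means. Their ratio is about $568$ with current $k$-means guarantees, and about $15$ when $k\ge\min\{m,n\}$. We give a deterministic polynomial-time algorithm with ratio strictly below $2$ for all $k$. It solves a linear program over submatrices and rounds the solution with a determinantal point process, which respects the bound $k$ exactly. We also prove that the problem has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
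\end{abstract}

\section{Introduction}

A common way to summarize a non-negative data matrix $M\in\R^{m\times n}_{\ge0}$ is to write $M\approx AW$ with $A\in\R_{\ge0}^{m\times k}$ and $W\in\R_{\ge0}^{k\times n}$. Orthogonal non-negative matrix factorization (ONMF), introduced by \citet{ding}, also requires orthogonality of one factor or of both. We study the \emph{double-factor} setting, in which the columns of $A$ are pairwise orthogonal and so are the rows of $W$. These vectors may have any length, including zero. A solution then clusters the rows and the columns of $M$ at the same time. We write $\OPT$ for the least possible error $\|M-AW\|_F^2$, and call a solution $c$-approximate if its error is at most $c\cdot\OPT$. The inner dimension $k$ is part of the input.

To our knowledge, the best polynomial-time guarantee for this problem is due to \citet{ch}. They turn an $r$-approximation for weighted $k$-means into an ONMF algorithm with ratio
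\[
2r+\frac{8r+8}{\sin^2(\pi/12)} .
\]
Substituting the recent ratio $r=3+\ln2+\varepsilon$ for Euclidean $k$-means \citep{anand} gives about $568$, and even $r=1$ gives more than $240$. For $k\ge\min\{m,n\}$, where the bound on the inner dimension is vacuous, they achieve $1/\sin^2(\pi/12)\approx14.93$.

\paragraph{Our Results}
We give a deterministic polynomial-time algorithm with approximation ratio $2-1/20000$ for every inner dimension (Theorem~\ref{thm:main}). This improves both of the ratios above. The factors are exactly orthogonal and the inner dimension is $k$. The main part of the algorithm achieves ratio $2+\varepsilon$ in time $n^{O(1/\varepsilon^2)}$ times a polynomial (Theorem~\ref{thm:two}). One further step takes the ratio below $2$; we have not optimized the margin. In the other direction, some ratio larger than $1$ is NP-hard to achieve (Theorem~\ref{thm:hard}). So unless $\mathrm P=\mathrm{NP}$, the approximation threshold lies strictly between $1$ and $2$. These are worst-case results. Our running time has a very large exponent, whereas the algorithm of Charikar and Hu is practical.

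\paragraph{Techniques}
A solution is a family of at most $k$ submatrices, or \emph{blocks}, that share no row or column, each replaced by its best rank-one approximation. We relax the choice of blocks to a linear program and do not use $k$-means at all. The main observation is that the top singular vectors of the blocks in a fractional solution define the kernel of a determinantal point process. This lets us select at most $k$ blocks while seldom selecting two similar ones. The singular vector equations then show that the remaining overlaps cost no more than the error of the fractional solution.

\paragraph{Open Questions}
The exact threshold is unknown, and we expect it to be well below $2$. Our method for removing overlaps relies on both factors being orthogonal, so we leave open whether ratio $2$ is possible with a single orthogonal factor. A practical algorithm with a comparable guarantee would also be valuable.

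\paragraph{Related Work}
The closest work is that of \citet{ch}. They describe the block structure of solutions and its link to correlation clustering. Their way of obtaining a transitive relation from a gap in the possible angles is the model for our Step~3. For one orthogonal factor, \citet{pompili} express the objective through top singular values of submatrices, and \citet{asteris} give an additive approximation scheme for constant $k$.

Our relaxation is an analogue of the cluster LP for correlation clustering \citep{cao}, which \citet{gs} solve by approximate separation in the dual. We follow the same plan, with a separation routine for real-valued rank-one blocks that starts from the sampling argument of \citet{inaba}. Uncrossing by posimodularity comes from work on multiway partition \citep{st,ce}, and pipage rounding is due to \citet{as}. Determinantal sampling has been used for low-rank approximation \citep{drvw}, and rounding with strong negative correlation has been used in scheduling \citep{bss}.

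\section{Blocks and Packings}
\label{sec:blocks}

We assume that $M$ is rational, scale it to be integral, and delete its zero rows and columns. Let $V$ be the disjoint union of the row indices and the column indices. For $v\in V$, let $m_v$ be the corresponding row or column, and put
\[
d_v=\|m_v\|^2,\qquad \bar m_v=m_v/\sqrt{d_v},\qquad T=\|M\|_F^2=\tfrac12\sum_{v\in V}d_v .
\]
Vector norms are Euclidean. We abbreviate $\sum_{v\in B}d_v$ to $d(B)$, and similarly for other weights.

A \emph{block} is a set $B=R\cup C\subseteq V$, with rows $R$ and columns $C$. Let $M[B]$ be the submatrix on $R\times C$, and let $\sigma_B$ be its largest singular value (zero if it is empty). The \emph{gain} of $B$ is $g(B)=\sigma_B^2$. By the Eckart--Young theorem,
\[
\res(B):=\|M[B]\|_F^2-g(B)
\]
is the least squared error of an approximation of $M[B]$ of rank at most one. In particular, $\res(B')\le\res(B)$ for $B'\subseteq B$. If $g(B)>0$, the Perron--Frobenius theorem gives non-negative unit singular vectors $a_B\in\R^m$ and $w_B\in\R^n$, supported on $R$ and $C$, such that
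\begin{equation}
\label{eq:sv}
\ip{m_i}{w_B}=\sigma_Ba_B(i)\quad(i\in R),\qquad \ip{m_j}{a_B}=\sigma_Bw_B(j)\quad(j\in C).
\end{equation}
A \emph{packing} is a family of pairwise disjoint blocks, and its \emph{error} is $T-\sum_Bg(B)$. This equals $\sum_B\res(B)$ plus the sum of $M_{ij}^2$ over the entries that lie in no block.

\begin{fact}
\label{fact:packing}
A packing of at most $k$ blocks gives a feasible pair $(A,W)$ with the same error. A feasible pair gives a packing of at most $k$ blocks with no larger error.
\end{fact}
\begin{proof}
For the first claim, use the vectors $\sigma_Ba_B$ and $w_B$ of the blocks with positive gain, and pad with zero vectors. For the second, orthogonal non-negative vectors have disjoint supports. Let the $t$-th block consist of the supports of the $t$-th column of $A$ and the $t$-th row of $W$. Then $AW$ has rank at most one on each block and vanishes elsewhere.
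\end{proof}

We have $\OPT=0$ exactly when the bipartite support graph of $M$ has at most $k$ components, each of rank one. This case is solved directly, so we assume $\OPT>0$. Then
\begin{equation}
\label{eq:optlb}
\OPT\ge1/T .
\end{equation}
Indeed, an optimal packing either misses a non-zero entry or contains a block with a non-zero $2\times2$ minor. In the second case the two largest singular values of that block have product at least $1$, and the larger is at most $\sqrt T$.

\section{Double-factor Orthogonality}

We begin with two known rounding tools.

\paragraph{Pipage Rounding}
We need the following special case of the method of \citet{as}.
\begin{fact}
\label{fact:pipage}
Let $f$ be a multilinear polynomial of degree at most two whose quadratic coefficients are non-positive. Given $\mu\in[0,1]^N$ with $\sum_t\mu_t\le k$, where $k$ is an integer, we can find in polynomial time a vector $\hat\mu\in\{0,1\}^N$ with at most $k$ ones and $f(\hat\mu)\ge f(\mu)$.
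\end{fact}
\begin{proof}
If two coordinates are fractional, $f$ is convex along the segment on which they vary with fixed sum. Moving to the better endpoint makes one of them integral. If a single fractional coordinate remains, $f$ is affine in it, and we round it in the better direction. The number of ones is at most $\lceil\sum_t\mu_t\rceil\le k$.
\end{proof}

\paragraph{Determinantal Point Processes}
Write $K_P$ for the principal submatrix of $K$ on an index set $P$.
\begin{fact}[see \citealp{lyons}]
\label{fact:dpp}
If $K$ is an $N\times N$ orthogonal projection of rank $r$, there is a random $r$-element set $\cF\subseteq\{1,\dots,N\}$ with $\Pr[P\subseteq\cF]=\det K_P$ for all $P$.
\end{fact}
By inclusion--exclusion, disjoint sets $P$ and $J$ then satisfy
\begin{equation}
\label{eq:cond}
\Pr[P\subseteq\cF,\ J\cap\cF=\emptyset]=(-1)^{|J|}\det\,(K-\mathrm{diag}(\mathbf 1_J))_{P\cup J}.
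\end{equation}

\subsection{Intuition}

Suppose that we have a fractional packing, with a weight $x_B$ on each block, and want to select each block with probability $x_B$. Two selected blocks $B,B'$ can be made disjoint at a loss of $d(B\cap B')/2$. Independent selection makes this loss far too large. A nearly perfect block may appear in the fractional solution as many slight variants. We would often select two of them, and lose an amount comparable to the gain of the block, which may be much larger than its error.

We therefore describe each block by the unit vector $z_B=(a_B,w_B)/\sqrt2$. The determinantal process built from these vectors selects both $B$ and $B'$ with probability $x_Bx_{B'}(1-\ip{z_B}{z_{B'}}^2)$. If the fractional error is small, the blocks through a typical index have nearly parallel vectors, so they nearly exclude one another. This leads to ratio $2$.

That analysis is close to tight only if $M$ is very close to the average of the fractional solution, and the blocks through almost every index point in a single direction. In this case the fractional solution reveals a packing, possibly with too many blocks, whose error is much smaller than $\OPT$. Its best $k$ blocks give a ratio below $2$.

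\subsection{Algorithm}
\label{sec:alg}

The algorithm has a parameter $\varepsilon\in(0,1)$. It computes a fractional packing, rounds it in two ways, and returns the better result using Fact~\ref{fact:packing}. We describe it in exact arithmetic; Appendix~\ref{app:bits} shows that polynomially many bits suffice.

\subsubsection*{Step 1: Fractional Packing}
Using Lemma~\ref{lm:lp} below, find a feasible solution $x$, with polynomial support and large value, of
\begin{equation}
\label{eq:lp}
\text{maximize }\sum_Bx_Bg(B)\quad\text{s.t.}\quad\sum_{B\ni v}x_B\le1\ \ (v\in V),\qquad\sum_Bx_B\le k,\qquad x\ge0 .
\end{equation}
Discard the blocks of zero gain. Sums weighted by $x$ now range over the remaining support. Define
\[
z_B=\frac{(a_B,w_B)}{\sqrt2}\in\R^V,\qquad Z_v=\sum_{B\ni v}x_Bz_Bz_B^\top,\qquad\lambda_v=\lambda_{\max}(Z_v),\qquad\ell_v=1-\lambda_v .
\]
Note that $0\le\lambda_v\le\tr Z_v\le1$. Since $z_B$ is a unit vector supported on $B$, every $\xi\in\R^V$ satisfies $\ip{z_B}{\xi}^2\le\sum_{v\in B}\xi(v)^2$. The constraints of \eqref{eq:lp} therefore give
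\begin{equation}
\label{eq:frame}
\sum_Bx_Bz_Bz_B^\top\preceq I .
\end{equation}

\subsubsection*{Step 2: Determinantal Rounding}
Form the matrix $K_{BB'}=\sqrt{x_Bx_{B'}}\ip{z_B}{z_{B'}}$. It has the same non-zero eigenvalues as the left side of \eqref{eq:frame}, so $0\preceq K\preceq I$ and $\tr K\le k$. Round its eigenvalues by Fact~\ref{fact:pipage}, select at most $k$ blocks by derandomizing Fact~\ref{fact:dpp}, and shrink the selected blocks until they are disjoint. The proof of Lemma~\ref{lm:round} specifies these operations. Let $E_1$ be the error of the resulting packing.

\subsubsection*{Step 3: Grouping by Overlap}
Choose any set $U\subseteq V$ such that $\ell_v<1/15$ for $v\in U$ and $\ell_v>1/16$ for $v\notin U$. Let $\pi_{uv}=\sum_{B\ni u,v}x_B$. By Lemma~\ref{lm:group}, the condition $\pi_{uv}>1/2$ defines an equivalence relation on $U$, so its classes form a packing. Keep the $k$ classes of largest gain, or all classes if there are fewer. Let $E_2$ be the error of the resulting packing.

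\subsection{Analysis}

\begin{theorem}
\label{thm:main}
With $\varepsilon=10^{-6}$, the algorithm of Section~\ref{sec:alg} is deterministic, runs in polynomial time, and returns a $(2-\frac1{20000})$-approximate solution to double-factor ONMF for every $M$ and $k$.
\end{theorem}

\begin{theorem}
\label{thm:two}
For every $\varepsilon\in(0,1)$, Steps 1 and 2 alone give a $(2+2\varepsilon)$-approximate solution, in time $n^{O(1/\varepsilon^2)}$ times a polynomial in the input size and $1/\varepsilon$.
\end{theorem}

We derive both theorems from four lemmas, which are proved in Appendices~\ref{app:lp}--\ref{app:group}. The value and the average matrix of the fractional solution are
\[
G=\sum_Bx_Bg(B),\qquad X=\sum_Bx_B\sigma_Ba_Bw_B^\top .
\]
The quantity that decides between the two roundings is
\[
S=\max\Big\{\frac12\|M-X\|_F^2,\ \frac18\sum_{v\in V}d_v\ell_v^2\Big\}.
\]

\begin{lemma}
\label{lm:lp}
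Within the time bound of Theorem~\ref{thm:two}, we can compute a feasible solution of \eqref{eq:lp} with polynomial support and $T-G\le(1+\varepsilon)\OPT$.
\end{lemma}

The other three lemmas hold for every feasible $x$.

\begin{lemma}
\label{lm:round}
Step 2 can be carried out deterministically, in time polynomial in the sizes of $M$ and $x$, so that it yields at most $k$ disjoint blocks and
$E_1\le T-G+\frac14\sum_{v}d_v(1-\lambda_v^2)$.
\end{lemma}

\begin{lemma}
\label{lm:key}
$\frac14\sum_{v}d_v(1-\lambda_v^2)\le T-G-S$.
\end{lemma}

\begin{lemma}
\label{lm:group}
The relation in Step 3 is an equivalence relation on $U$. The packing formed by all of its classes has error at most $2056\,S$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:two}]
The running times follow from Lemmas~\ref{lm:lp} and~\ref{lm:round}, and feasibility follows from Fact~\ref{fact:packing}. Lemmas~\ref{lm:lp}--\ref{lm:key} give
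\[
E_1\le2(T-G)-S\le(2+2\varepsilon)\OPT-S .
\]
Since $S\ge0$, this proves Theorem~\ref{thm:two}.

Now let $\varepsilon=10^{-6}$. If $S\ge\OPT/17000$, the same inequality gives $E_1\le(2-5.6\cdot10^{-5})\OPT$, which suffices.

Otherwise, let $D$ be the error of the packing of all classes. By Lemma~\ref{lm:group}, $D\le\frac{2056}{17000}\OPT<\OPT/8$. Let $X^0$ be the sum of $\sigma_Ba_Bw_B^\top$ over the classes $B$ of positive gain. Then $\|M-X^0\|_F^2=D$, and the non-zero singular values of $X^0$ are these numbers $\sigma_B$. By the Eckart--Young theorem, the total gain of the discarded classes is the squared distance from $X^0$ to the set of matrices of rank at most $k$. An optimal product $A^*W^*$ belongs to this set. Hence
\begin{align*}
E_2&\le D+\|X^0-A^*W^*\|_F^2\le D+\big(\sqrt D+\sqrt{\OPT}\big)^2\\
&\le\Big(\frac54+\frac1{\sqrt2}\Big)\OPT<1.96\,\OPT.\qedhere
\end{align*}
\end{proof}

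\section{Hardness of Approximation}

The ratio in Theorem~\ref{thm:main} cannot be brought arbitrarily close to $1$. Appendix~\ref{app:hard} proves this by a reduction from vertex cover.

\begin{theorem}
\label{thm:hard}
There is a constant $\alpha>0$ such that, unless $\mathrm P=\mathrm{NP}$, double-factor ONMF has no polynomial-time $(1+\alpha)$-approximation. This holds even for binary matrices with two ones in each column.
\end{theorem}

\appendix

\section{Proof of Lemma~\ref{lm:lp}}
\label{app:lp}

Fix an optimal packing $\mathcal O$ with at most $k$ blocks, all of positive gain. Its total gain is $G^*=T-\OPT$. For $O=R\cup C\in\mathcal O$, define
\[
\kappa(O)=\big(d(R)-g(O)\big)+\big(d(C)-g(O)\big).
\]
Both terms are non-negative, and $\sum_{O}\kappa(O)\le2T-2G^*=2\,\OPT$. Optimality also implies
\begin{equation}
\label{eq:closed}
\ip{m_i}{w_O}^2\le d_i/2\qquad\text{for every row }i\notin R .
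\end{equation}
To see this, suppose that row $i$ violates \eqref{eq:closed}. Adding it to $O$ raises the gain of $O$ by at least $\ip{m_i}{w_O}^2>d_i/2$. If $i$ lies in another block $O'$, removing it lowers that gain by at most $\ip{m_i}{w_{O'}}^2$. This is less than $d_i/2$ because $w_{O'}\perp w_O$. The move would thus improve the packing.

The next lemma is our separation routine. Its loss is proportional to $\kappa(O)$, which may be far smaller than $g(O)$.

\begin{lemma}
\label{lm:oracle}
Given prices $p\in\R^V_{\ge0}$ and an integer $s\ge1$, we can compute, in time $n^s$ times a polynomial, a list of blocks with the following property. For each $O\in\mathcal O$, some listed block $B$ satisfies
\[
g(B)-p(B)\ge g(O)-p(O)-77\kappa(O)/\sqrt s .
\]
\end{lemma}

\begin{proof}
For each row $i$, set $\tau_i=\min\{p_i,\frac{25}{36}d_i\}$ if $p_i\le d_i$, and $\tau_i=\infty$ otherwise. A vector $y\in\R^m_{\ge0}$ defines a block $B_y=R_y\cup C_y$ by
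\[
R_y=\{i:y_i^2\ge\tau_i\},\qquad a=\frac{y_{R_y}}{\|y_{R_y}\|},\qquad C_y=\{j:\ip{m_j}{a}^2\ge p_j\}.
\]
Here $y_{R_y}$ is $y$ with the coordinates outside $R_y$ set to zero, and $a=0$ if $y_{R_y}=0$. We list $B_y$ for all vectors
\[
y=\frac Ls(\bar m_{j_1}+\dots+\bar m_{j_s}),\qquad L>0,
\]
where $j_1,\dots,j_s$ are column indices, not necessarily distinct. For fixed indices, $R_y$ grows with $L$ and determines $C_y$. So each choice of indices gives at most $m+1$ blocks, which we find by sorting.

Fix $O=R\cup C\in\mathcal O$, and write $w=w_O$, $\kappa=\kappa(O)$ and $b=Mw$. Then $0\le b_i\le\sqrt{d_i}$ and $g(O)=\|b_R\|^2\le\|b\|^2\le d(C)$.

\emph{Choice of $y$.} Let $L=\sum_{j\in C}w(j)\sqrt{d_j}$, so that $L^2\le d(C)$ by Cauchy--Schwarz. Draw $j_1,\dots,j_s$ independently, choosing $j$ with probability $w(j)\sqrt{d_j}/L$. Then $\mathbb E\,y=b$ and
\[
\mathbb E\|y-b\|^2=(L^2-\|b\|^2)/s\le\kappa/s .
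\]
Fix an outcome for which $e=y-b$ satisfies $\|e\|^2\le\kappa/s$.

\emph{Rows.} Put $r_i=\sqrt{d_i-b_i^2}$ for $i\in R$ and $r_i=b_i$ for $i\notin R$. Then $\|r\|^2=d(R)+\|b\|^2-2g(O)\le\kappa$. We claim that every row satisfies
\begin{equation}
\label{eq:row}
(\mathbf 1[i\in R]-\mathbf 1[i\in R_y])(b_i^2-p_i)\le12r_i|e_i|+64e_i^2 .
\end{equation}
Only two cases need to be checked.

Suppose that $i\in R\setminus R_y$ and $b_i^2>p_i$. Then $p_i\le d_i$, so $y_i^2<p_i$ and $y_i<\frac56\sqrt{d_i}$. Therefore
\[
\tfrac16\sqrt{d_i}\le(\sqrt{d_i}-b_i)+|e_i|\le r_i+|e_i| ,
\]
and $b_i^2-p_i\le b_i^2-y_i^2\le2\sqrt{d_i}\,|e_i|\le12|e_i|(r_i+|e_i|)$.

Suppose that $i\in R_y\setminus R$, which forces $p_i\le d_i$. If $y_i^2\ge p_i$, then $p_i-b_i^2\le y_i^2-b_i^2\le2r_i|e_i|+e_i^2$. If not, then $y_i\ge\frac56\sqrt{d_i}$. By \eqref{eq:closed}, $e_i\ge(\frac56-\frac1{\sqrt2})\sqrt{d_i}\ge\frac18\sqrt{d_i}$, and so $p_i-b_i^2\le d_i\le64e_i^2$.

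This proves \eqref{eq:row}. Summing over the rows and applying Cauchy--Schwarz, we get
\begin{equation}
\label{eq:rows}
\|b_{R_y}\|^2-p(R_y)\ge g(O)-p(R)-12\kappa/\sqrt s-64\kappa/s .
\end{equation}

\emph{Columns.} The vector $a$ is supported on $R_y$ and has norm at most one. By the choice of $C_y$,
\[
g(B_y)-p(C_y)\ge\sum_{j\in C_y}\big(\ip{m_j}{a}^2-p_j\big)\ge\sum_{j\in C}\big(\ip{m_j}{a}^2-p_j\big)\ge\ip ab^2-p(C).
\]
The last step applies Cauchy--Schwarz to $\ip ab=\sum_{j\in C}w(j)\ip{m_j}a$. The distance from $b_{R_y}$ to the span of $a$ is at most $\|b_{R_y}-y_{R_y}\|\le\|e\|$. Hence $\ip ab^2\ge\|b_{R_y}\|^2-\kappa/s$. Together with \eqref{eq:rows}, this bounds the total loss by $12\kappa/\sqrt s+65\kappa/s\le77\kappa/\sqrt s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lp}]
Let $s=\lceil(308/\varepsilon)^2\rceil$. For a target $\theta$, consider the following system, which says that the dual of \eqref{eq:lp} has value at most $\theta$:
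\[
p\ge0,\qquad q\ge0,\qquad p(V)+kq\le\theta,\qquad p(B)+q\ge g(B)\ \text{ for all blocks }B .
\]
Run the ellipsoid method \citep{gls}. At each query $(p,q)$, test the first three conditions, and then the constraints of the blocks listed by Lemma~\ref{lm:oracle}. After polynomially many queries, one of two things happens.

In the first case, some query passes all tests. Then $q\ge g(O)-p(O)-77\kappa(O)/\sqrt s$ for every $O\in\mathcal O$. Summing over these at most $k$ disjoint blocks gives
\[
\theta\ge p(V)+kq\ge G^*-154\,\OPT/\sqrt s\ge G^*-\tfrac\varepsilon2\OPT .
\]
In the second case, the polynomially many constraints that were found are already infeasible. By duality, \eqref{eq:lp} restricted to their blocks has value greater than $\theta$, and we can solve this small program.

Now bisect the interval $[0,T]$. We maintain that the upper end is at least $G^*-\frac\varepsilon2\OPT$, and that we hold a feasible solution whose value is at least the lower end. Initially this solution is $x=0$. Stop when the interval has length at most $\varepsilon/(4T)$, which is at most $\frac\varepsilon4\OPT$ by \eqref{eq:optlb}. Then $G\ge G^*-\frac{3\varepsilon}4\OPT$.
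\end{proof}

\section{Proof of Lemma~\ref{lm:round}}
\label{app:round}

\begin{proof}
For a family $\cF$ of possibly overlapping blocks, define
\[
\Phi(\cF)=\sum_{B\in\cF}g(B)-\frac12\sum_{\{B,B'\}\subseteq\cF}d(B\cap B'),
\]
where $\{B,B'\}$ denotes an unordered pair of distinct blocks.

\emph{Uncrossing.} We first shrink any family $\cF$ to a packing of total gain at least $\Phi(\cF)$. Let $\cut(B)$ be the sum of $M_{ij}^2$ over the entries with exactly one of $i,j$ in $B$. Since $d(B)=2\|M[B]\|_F^2+\cut(B)$,
\begin{equation}
\label{eq:gain}
g(B)=\tfrac12d(B)-\tfrac12\cut(B)-\res(B).
\end{equation}
Cut functions are posimodular:
\[
\cut(B\setminus B')+\cut(B'\setminus B)\le\cut(B)+\cut(B').
\]
Indeed, the difference between the two sides is twice the weight between $B\cap B'$ and $V\setminus(B\cup B')$. So one of the two blocks, say $B$, has $\cut(B\setminus B')\le\cut(B)$. As $\res$ is monotone, \eqref{eq:gain} gives
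\[
g(B\setminus B')\ge g(B)-\tfrac12d(B\cap B').
\]
Replace $B$ by $B\setminus B'$, and do this once for each pair. Blocks only shrink, so they end up disjoint, and each intersection is contained in the original one. The final gain is thus at least $\Phi(\cF)$.

\emph{Selection.} For a symmetric matrix $H$ indexed by the support of $x$, define
\[
\Psi(H)=\sum_Bg(B)H_{BB}-\frac12\sum_{\{B,B'\}}d(B\cap B')\det H_{\{B,B'\}} .
\]
Write $K=\sum_t\mu_t\phi_t\phi_t^\top$ with orthonormal vectors $\phi_t$. Then $\mu_t\in[0,1]$ and $\sum_t\mu_t\le k$. By the Cauchy--Binet formula,
\[
\det K_{\{B,B'\}}=\sum_{t<t'}\mu_t\mu_{t'}\big(\phi_t(B)\phi_{t'}(B')-\phi_t(B')\phi_{t'}(B)\big)^2 .
\]
With the $\phi_t$ fixed, $\Psi$ is therefore multilinear in $\mu$ with non-positive quadratic coefficients. Fact~\ref{fact:pipage} yields an orthogonal projection $\hat K=\sum_t\hat\mu_t\phi_t\phi_t^\top$ of rank at most $k$ with $\Psi(\hat K)\ge\Psi(K)$.

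The random family given by Fact~\ref{fact:dpp} for $\hat K$ has at most $k$ blocks and satisfies $\mathbb E\,\Phi(\cF)=\Psi(\hat K)$. Decide the membership of the blocks one at a time. By \eqref{eq:cond}, every conditional expectation of $\Phi$ is computed from polynomially many determinants. Among the options of positive probability, always take one with the larger conditional expectation. This produces a family of at most $k$ blocks with $\Phi(\cF)\ge\Psi(K)$.

\emph{The value.} We have $K_{BB}=x_B$ and $\det K_{\{B,B'\}}=x_Bx_{B'}(1-\ip{z_B}{z_{B'}}^2)$. The latter expression vanishes for $B=B'$. Passing to ordered pairs, we obtain
\begin{align*}
G-\Psi(K)&=\frac14\sum_vd_v\sum_{B,B'\ni v}x_Bx_{B'}\big(1-\ip{z_B}{z_{B'}}^2\big)\\
&=\frac14\sum_vd_v\big((\tr Z_v)^2-\|Z_v\|_F^2\big)\le\frac14\sum_vd_v(1-\lambda_v^2).
\end{align*}
Uncrossing the selected family gives $E_1\le T-\Psi(K)$, and the lemma follows.
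\end{proof}

\section{Proof of Lemma~\ref{lm:key}}
\label{app:key}

For $v\in B$, let $c_{vB}=\ip{\bar m_v}{w_B}$ if $v$ is a row and $c_{vB}=\ip{\bar m_v}{a_B}$ if $v$ is a column. Then $c_{vB}\in[0,1]$, and \eqref{eq:sv} becomes
\begin{equation}
\label{eq:c}
\sqrt{d_v}\,c_{vB}=\sqrt2\,\sigma_Bz_B(v)\qquad(v\in B).
\end{equation}
In particular, row $i$ and column $j$ of $X$ are
\begin{equation}
\label{eq:X}
X_i=\sqrt{d_i}\sum_{B\ni i}x_Bc_{iB}w_B,\qquad X_j=\sqrt{d_j}\sum_{B\ni j}x_Bc_{jB}a_B .
\end{equation}
Here and in the next appendix, we write $\Delta=\|M-X\|_F^2$.

\begin{proof}
Put $\gamma_v=\sum_{B\ni v}x_Bc_{vB}^2$ and $\delta_v=1-\gamma_v$. By \eqref{eq:c}, $\sum_vd_v\gamma_v=2G$. By \eqref{eq:X}, $\ip{m_v-X_v}{\bar m_v}=\sqrt{d_v}\,\delta_v$, so $\|m_v-X_v\|^2\ge d_v\delta_v^2$. Summing over the rows and over the columns gives
\begin{equation}
\label{eq:delta}
\sum_vd_v\delta_v^2\le2\Delta .
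\end{equation}
The Frobenius inner product of $M$ and $X$ is $\sum_Bx_B\sigma_Ba_B^\top Mw_B=G$. Hence
\begin{equation}
\label{eq:normX}
\|X\|_F^2=\Delta+2G-T .
\end{equation}

For every unit vector $\xi$, Cauchy--Schwarz gives $\big(\sum_{B\ni v}x_Bc_{vB}\ip{z_B}\xi\big)^2\le\gamma_v\,\xi^\top Z_v\xi\le\gamma_v\lambda_v$. Therefore
\begin{align}
\sum_vd_v\gamma_v\lambda_v
&\ge\sum_vd_v\Big\|\sum_{B\ni v}x_Bc_{vB}z_B\Big\|^2\nonumber\\
&=2\sum_{B,B'}x_Bx_{B'}\sigma_B\sigma_{B'}\ip{z_B}{z_{B'}}^2\nonumber\\
&\ge2\sum_{B,B'}x_Bx_{B'}\sigma_B\sigma_{B'}\ip{a_B}{a_{B'}}\ip{w_B}{w_{B'}}=2\|X\|_F^2 .\label{eq:key}
\end{align}
The second line uses \eqref{eq:c} and the fact that $z_B$ vanishes outside $B$. The third is the AM--GM inequality, since $\ip{z_B}{z_{B'}}$ is the average of $\ip{a_B}{a_{B'}}$ and $\ip{w_B}{w_{B'}}$.

Next we use the identity
\[
1-\lambda_v^2=2\gamma_v-2\gamma_v\lambda_v+\delta_v^2-(\ell_v-\delta_v)^2 .
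\]
Multiply it by $d_v/4$, sum over $v$, and apply \eqref{eq:key} and \eqref{eq:normX}. This gives
\[
\frac14\sum_vd_v(1-\lambda_v^2)\le T-G-S',\qquad\text{where}\quad
S'=\Delta-\frac14\sum_vd_v\delta_v^2+\frac14\sum_vd_v(\ell_v-\delta_v)^2 .
\]
By \eqref{eq:delta}, we have both $S'\ge\Delta/2$ and
\[
S'\ge\frac14\sum_vd_v\big(\delta_v^2+(\ell_v-\delta_v)^2\big)\ge\frac18\sum_vd_v\ell_v^2 .
\]
Thus $S'\ge S$.
\end{proof}

\section{Proof of Lemma~\ref{lm:group}}
\label{app:group}

\begin{proof}
For $v\in U$, let $\xi_v$ be a unit eigenvector of $Z_v$ with eigenvalue $\lambda_v$. We take it to be non-negative, which is possible because $Z_v$ has non-negative entries. Then
\begin{equation}
\label{eq:spread}
\sum_{B\ni v}x_B\big(1-\ip{z_B}{\xi_v}^2\big)=\tr Z_v-\lambda_v\le\ell_v .
\end{equation}

\emph{The classes.} Fix $u,v\in U$. Write $\pi=\pi_{uv}$, $\rho=\ip{\xi_u}{\xi_v}\in[0,1]$ and $\eta=\ell_u+\ell_v<2/15$. Every unit vector $z$ satisfies
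\begin{equation}
\label{eq:two}
\ip z{\xi_u}^2+\ip z{\xi_v}^2\le1+\rho .
\end{equation}
Add \eqref{eq:spread} for $u$ and for $v$, and keep only the blocks that contain both. By \eqref{eq:two}, this gives $\pi(1-\rho)\le\eta$.

On the other hand, \eqref{eq:frame} implies
\[
\lambda_u\xi_u\xi_u^\top+\lambda_v\xi_v\xi_v^\top\preceq Z_u+Z_v\preceq(1+\pi)I,
\]
because the blocks counted twice have total weight $\pi$. Evaluating at the unit vector in direction $\xi_u+\xi_v$ gives $(2-\eta)(1+\rho)/2\le1+\pi$, and so $\rho\le\pi+\eta$. The two bounds together yield
\begin{equation}
\label{eq:gap}
\pi(1-\pi)\le(1+\pi)\eta .
\end{equation}
As $\eta<2/15$, we get $(5\pi-1)(3\pi-2)>0$. Thus $\pi<1/5$ or $\pi>2/3$.

The relation $\pi_{uv}>1/2$ is symmetric, and it is reflexive because $\pi_{vv}\ge\lambda_v>14/15$. If $u$ and $u'$ are both related to $v$, then $\pi_{uu'}\ge\pi_{uv}+\pi_{u'v}-1>1/3$, which forces $\pi_{uu'}>2/3$. So it is an equivalence relation. From \eqref{eq:gap} and $\rho\le\pi+\eta$ we also obtain
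\begin{align}
1-\pi_{uv}&\le\tfrac52(\ell_u+\ell_v)&&\text{if $u,v$ are in the same class},\label{eq:same}\\
\ip{\xi_u}{\xi_v}&<\tfrac15+\tfrac2{15}=\tfrac13&&\text{if $u,v$ are in different classes}.\label{eq:diff}
\end{align}
Let $\Lambda=\sum_{v\in U}d_v\ell_v^2$ and $\Lambda'=\sum_{v\notin U}d_v\ell_v^2$. The error of the packing has three parts.

\emph{Entries with an index outside $U$.} These contribute at most $\sum_{v\notin U}d_v\le256\Lambda'$.

\emph{Entries between different classes.} Call a block $B\ni v$ \emph{atypical} for $v\in U$ if $\ip{z_B}{\xi_v}^2\le2/3$. By \eqref{eq:spread}, the blocks atypical for $v$ have total weight at most $3\ell_v$. For $v\in U$, let $Y_v$ be the part of the sum for $X_v$ in \eqref{eq:X} that comes from these blocks. Then $\|Y_v\|\le3\ell_v\sqrt{d_v}$.

Let row $i$ and column $j$ lie in different classes. By \eqref{eq:two} and \eqref{eq:diff}, every block that contains both is atypical for at least one of them. All terms are non-negative, so $0\le X_{ij}\le Y_i(j)+Y_j(i)$. The sum of $X_{ij}^2$ over these entries is therefore at most $2\sum_{v\in U}\|Y_v\|^2\le18\Lambda$. Since $M_{ij}^2\le2(M_{ij}-X_{ij})^2+2X_{ij}^2$, they contribute at most $2\Delta+36\Lambda$.

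\emph{Entries inside a class.} For a row $i$, define
\[
Q_i=\sum_{B\ni i}x_Bw_Bw_B^\top .
\]
This is twice the principal submatrix of $Z_i$ on the column indices, and $X_i=Q_im_i$ by \eqref{eq:X}. Fix a class that contains a row, and let $h$ be a row of the class with the smallest $\ell_h$. The matrix $Z_h-\lambda_h\xi_h\xi_h^\top$ is positive semidefinite with trace at most $\ell_h$. Hence there is a matrix $P$ of rank at most one with $\|Q_h-P\|_{\mathrm{op}}\le2\ell_h$.

Let $i$ be any row of the class. After the common blocks cancel, $Q_i-Q_h$ is a difference of two positive semidefinite matrices, each of trace at most $1-\pi_{ih}$. By \eqref{eq:same}, $\|Q_i-Q_h\|_{\mathrm{op}}\le1-\pi_{ih}\le5\ell_i$. Consequently $\|Q_i-P\|_{\mathrm{op}}\le7\ell_i$, and
\[
\|m_i-Pm_i\|^2\le2\|m_i-X_i\|^2+2\|(Q_i-P)m_i\|^2\le2\|m_i-X_i\|^2+98\,d_i\ell_i^2 .
\]
The vectors $Pm_i$ lie on one line through the origin. Restricted to the columns of the class, they give an approximation of its submatrix of rank at most one. So the sum of $\res(B)$ over all classes $B$ is at most $2\Delta+98\Lambda$.

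Adding the three parts, the error is at most
\[
4\Delta+134\Lambda+256\Lambda'\le4\Delta+256\sum_vd_v\ell_v^2\le8S+2048S=2056\,S .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\begin{proof}
Minimum vertex cover in cubic graphs is APX-hard \citep{ak}. Hence there is $\alpha>0$ such that it has no polynomial-time $(1+6\alpha)$-approximation unless $\mathrm P=\mathrm{NP}$. We obtain such an approximation from a $(1+\alpha)$-approximation for ONMF.

Consider a cubic graph with edge set $E$ and minimum vertex cover size $k_0$, so that $|E|/3\le k_0\le|E|$. We may assume that $k_0$ is known, by trying all values and keeping the smallest cover found. Let $t=\lceil2/\alpha^2\rceil$. Replace each vertex by $t$ copies, and each edge by the complete bipartite graph between the copies of its endpoints. The new graph has $N=t^2|E|$ edges. Let $M$ be its vertex--edge incidence matrix, and let $k=tk_0$. Then $T=2N$ and $k\le N/t$.

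The new graph has a vertex cover of size $k$. Assigning each edge to one endpoint in this cover gives $k$ disjoint single-row blocks of total gain $N$. Thus $\OPT\le N$, and a $(1+\alpha)$-approximate solution gives a packing of at most $k$ blocks with total gain at least $(1-\alpha)N$.

Let $B=R\cup C$ be one of these blocks, and let $M_C$ consist of the columns of $M$ in $C$. Then $M_CM_C^\top$ is the sum of the degree matrix and the adjacency matrix of the graph with edge set $C$. The adjacency matrix has Frobenius norm $\sqrt{2|C|}$. So $g(B)$ is at most the maximum degree of this graph plus $\sqrt{2|C|}$. Choose a vertex of maximum degree for each block. The sets $C$ are disjoint, so the number of edges covered by the chosen vertices is at least
\[
(1-\alpha)N-\sum_C\sqrt{2|C|}\ge(1-\alpha)N-\sqrt{2kN}\ge(1-2\alpha)N .
\]
For an original vertex $u$, let $\mu_u$ be the fraction of its copies that were chosen. Then
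\[
\sum_u\mu_u\le k_0,\qquad\sum_{uv\in E}(1-\mu_u)(1-\mu_v)\le2\alpha|E|\le6\alpha k_0 .
\]
Apply Fact~\ref{fact:pipage} to the negative of the second sum. We obtain at most $k_0$ vertices that miss at most $6\alpha k_0$ edges. Adding one endpoint of each missed edge gives a vertex cover of size at most $(1+6\alpha)k_0$.
\end{proof}

\section{Numerical Precision}
\label{app:bits}

The proof of Lemma~\ref{lm:lp} leaves a margin of $\frac\varepsilon4\OPT\ge\varepsilon/(4T)$. It is therefore enough to make the total additive numerical error a small fraction of $\varepsilon/T$, which takes polynomially many bits.

In Step 1, replace the gains and the normalized columns by non-negative rational approximations. The proof of Lemma~\ref{lm:oracle} uses the sampled vector $y\ge0$ only through the bound on $\|y-b\|$, so its loss changes by a negligible additive term. After squaring, all comparisons that define the list are rational. The linear programs are also rational.

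For $w_B$, take the normalized projection of the all-ones vector onto the top eigenspace of $M[B]^\top M[B]$. It is non-negative, being a limit of normalized power iterates. Distinct eigenvalues of a symmetric integer matrix differ by at least $2^{-\mathrm{poly}}$, so repeated squaring approximates $w_B$, and hence $a_B$ and $\sigma_B$, to polynomially many bits in polynomial time.

In Step 2, the Jacobi method with rational rotations approximates $K$ by $\sum_t\mu_t\phi_t\phi_t^\top$, with exactly orthonormal rational vectors $\phi_t$. Clipping and rescaling the $\mu_t$ by a negligible amount ensures that $\mu_t\in[0,1]$ and $\sum_t\mu_t\le k$. This changes the quadratic polynomial $\Psi$ negligibly, and the rest of the step is exact rational arithmetic.

Step 3 needs each $\ell_v$ only to constant accuracy, and the overlaps $\pi_{uv}$ are rational. Ranking the classes by approximate gains causes a negligible loss. Finally, we round the output vectors within their supports, so non-negativity and orthogonality hold exactly.

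\end{document}
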